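\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\title{A Sharp Threshold for Dimension-Free Generalization\\ of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We determine when SGD with weight decay generalizes on non-convex losses in every dimension and at all late times. To each class of smooth Lipschitz losses we attach a number $\lambda^*$, the negative curvature that a single loss can display along arbitrarily many nearly orthogonal rays. When the class may be mixed with convex losses, $\lambda^*$ is a sharp threshold. For weight decay above $\lambda^*$, all trajectories of SGD admit one localized cover of dimension-free size and therefore generalize. For weight decay below $\lambda^*$, no sample size suffices: SGD can be made to overfit infinitely often, almost surely and from every initialization. The analogous condition on function values characterizes the extensions of stochastic convex optimization that are learnable independently of the dimension. For these extensions, statistical learnability, online learnability and the success of regularized empirical risk minimization are equivalent. Finally, we find the minimax excess risk for losses with $P$ convex or strongly convex pieces up to an absolute constant. For convex pieces in high dimension it is $(\log P/n)^{1/3}$ with $n\ge\log P$ samples.
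\end{abstract}

\section{Introduction}
Let $f(\theta;z)$ be a loss, not necessarily convex in the parameter $\theta\in\mathbb R^d$, and let $z_1,\dots,z_n$ be independent copies of a data point $Z$. The population and empirical risks are
\begin{align*}
F(\theta):=\E f(\theta;Z),\qquad \hat F(\theta):=\frac1n\sum_{i=1}^nf(\theta;z_i).
\end{align*}
We ask when the \emph{generalization error} $F(\theta)-\hat F(\theta)$ and the \emph{excess risk} $F(\theta)-\min F$ of a trained parameter can be made small with a number of samples that does not depend on $d$.

Convex Lipschitz losses are well understood. Uniform convergence and plain empirical risk minimization (ERM) need $n$ to grow with $d$ \cite{SSSS,Feldman,CLY,BL}, and $\ell_2$-regularization removes this dependence by making the algorithm stable \cite{SSSS,HRS}. Without convexity, stability bounds deteriorate with the training time unless the dynamics is contractive \cite{HRS,RR,KWS}. Bounds through the fractal dimension of the trajectory or of its attractor \cite{SSDE,Camuto,Tuci} avoid this growth, but they carry a term, such as a mutual information, for the dependence of that set on the sample.

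Park, \c Sim\c sekli and Erdogdu \cite{PSE} found a bound with no such term. When the loss is close to a piecewise strongly convex and smooth function, every late iterate of SGD is close to a point that can be rebuilt from a few samples and the labels of a few pieces. This \emph{localized cover} controls the generalization error uniformly over the dimension, the time, the initialization and the data order; see also \cite{Sachs}. Their condition is sufficient. It leaves open which losses enjoy such a guarantee, and whether the guarantee can hold when no localized cover exists. They also name the excess risk and varying step sizes as limitations of their analysis.

This paper answers these questions. To our knowledge, it gives the first necessary and sufficient conditions of this kind for non-convex losses.
\begin{itemize}[leftmargin=12pt]
\item \textbf{A critical weight decay.} Every smooth loss class has a threshold $\lambda^*$, defined by the geometry of its individual members. For weight decay $\lambda>\lambda^*$, a localized cover exists and handles all schedules of small enough step sizes at once. For $\lambda<\lambda^*$, one member of the class, mixed with convex losses, makes SGD overfit under uniform sampling from any initialization (Theorem~\ref{thm:main}). Away from the critical value, localized covers are thus a complete method.
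\item \textbf{A characterization of learnability.} A class containing the smooth convex losses is learnable independently of the dimension if and only if its members cannot decrease by a fixed amount along arbitrarily many nearly orthogonal rays. It is then learnable by regularized ERM and also online (Theorem~\ref{thm:learn}).
\item \textbf{The minimax rate for piecewise convex losses.} We determine the optimal excess risk as a function of the sample size, the number of pieces, their strong convexity and the dimension, without logarithmic gaps (Theorem~\ref{thm:rate}).
\end{itemize}

\textbf{Notation and problem setup.}
Let $\B$ be the closed Euclidean unit ball of $\mathbb R^d$, let $\Pi_K$ be the projection onto a closed convex set $K$, and put $\Pi:=\Pi_\B$ and $[n]:=\{1,\dots,n\}$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

A \emph{class} $\F$ is a collection of $1$-Lipschitz functions $\B\to[-1,1]$, whose dimensions $d$ may be arbitrary. It is \emph{smooth} if all its members have $1$-Lipschitz gradients. Other constants reduce to these by scaling. For $A\ge1$, let $\F[A]$ be the union of $\F$ with all convex functions $\B\to[-A,A]$ that are $A$-Lipschitz and have $A$-Lipschitz gradients. A \emph{problem over} $\F$ consists of a dimension $d$ and a distribution of $Z$ such that every $f(\,\cdot\,;z)$ lies in $\F$. We take distributions to be finitely supported, only to avoid questions of measurability.

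Write $f_\lambda:=f+\frac\lambda2\|\cdot\|^2$ and $\F_\lambda:=\{f_\lambda:f\in\F\}$. Projected SGD with weight decay $\lambda$, step sizes $\eta_t$ and indices $i_t\in[n]$ is
\begin{align}
\theta^{(t)}=\Pi\big(\theta^{(t-1)}-\eta_t\nabla f_\lambda(\theta^{(t-1)};z_{i_t})\big),\qquad \theta^{(0)}\in\B.\label{eq:sgd}
\end{align}

\section{Main results}\label{sec:main}
Section~\ref{sec:stars} defines the threshold and states the main theorem. Sections~\ref{sec:above} and~\ref{sec:below} give quantitative forms of its two halves, and Section~\ref{sec:learn} treats learnability.

\subsection{Stars and the critical weight decay}\label{sec:stars}
\begin{definition}
Let $\xi,\delta>0$. Let $v,u_1,\dots,u_M\in\B$ be points, not necessarily distinct, whose rays $w_j:=u_j-v$ satisfy $|\ip{w_i}{w_j}|\le\delta$ for $i\ne j$. They form, with center $v$ and size $M$,
\begin{itemize}[noitemsep]
\item a ``gradient $(\xi,\delta)$-star'' of $f$ if $\ip{\nabla f(u_j)}{w_j}\le-\xi$ for all $j$;
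\item a ``value $(\xi,\delta)$-star'' of $f$ if $f(u_j)-f(v)\le-\xi$ for all $j$.
\end{itemize}
A collection of functions is ``gradient-tame'' if for every $\xi>0$ there is $\delta>0$ such that the gradient $(\xi,\delta)$-stars of its members have uniformly bounded size. ``Value-tame'' is defined in the same way.
\end{definition}

Stars enter the proofs through two elementary facts.
\begin{lemma}\label{lem:star}
(i) In a $(\xi,\delta)$-star, for any $e$ with $\|e\|\le1$, at most $4/\delta$ rays satisfy $\ip e{w_j}>\sqrt{2\delta}$.

(ii) Suppose that all gradient $(\xi,\delta)$-stars of $f$ have size at most $S$. Then for every $v\in\B$ there is a set $W(v)$ of at most $2S$ vectors of norm at most $2$ with the following property. Every $u\in\B$ with $\ip{\nabla f(u)}{u-v}\le-\xi$ satisfies $\ip w{u-v}>\delta$ for some $w\in W(v)$. The same holds for value stars and the points $u$ with $f(u)-f(v)\le-\xi$.
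\end{lemma}
\begin{proof}
(i) If $k\ge1$ rays qualify, their sum has squared norm larger than $2\delta k^2$ and at most $4k+\delta k^2$. (ii) Take a largest star centered at $v$ and let $W(v):=\{\pm w_j\}$. A point $u$ violating the claim could be appended to this star.
\end{proof}

A convex function satisfies $\ip{\nabla f(u)}{u-v}\ge f(u)-f(v)\ge\ip{\nabla f(v)}{u-v}$. By Lemma~\ref{lem:star}(i), convex functions with a common Lipschitz constant are therefore tame in both senses.

\begin{definition}
The ``critical weight decay'' of a smooth class $\F$ is
\[
\lambda^*(\F):=\inf\{\mu\ge0:\F_\mu\text{ is gradient-tame}\}.
\]
\end{definition}
We have $\lambda^*\le1$, because $\F_1$ consists of convex functions.

\begin{theorem}\label{thm:main}
Let $\F$ be any smooth class.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item Let $\lambda>\lambda^*(\F)$ and $A\ge1$. There is $\eta_0>0$, and for every $\eps>0$ there are $\tau$ and $n_0$, such that the following holds in every problem over $\F[A]$ with $n\ge n_0$. With probability at least $1-\eps$,
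\[
|F(\theta^{(t)})-\hat F(\theta^{(t)})|\le\eps
\]
simultaneously for all initializations, all index sequences, all step sizes in $[0,\eta_0]$, and all $t$ with $\eta_1+\dots+\eta_t\ge\tau$.
\item Let $0\le\lambda<\lambda^*(\F)$. There are $A$ and $n_0$ such that, for every $n\ge n_0$, some problem over $\F[A]$ has the following property with probability at least $0.9$ over the sample. For every initialization and every constant step size in $(0,1/A]$, SGD with independent uniform indices almost surely satisfies
\[
F(\theta^{(t)})-\hat F(\theta^{(t)})\ge1\quad\text{for infinitely many }t.
\]
\end{enumerate}
\end{theorem}

\textbf{Remark.} Part (a) is the guarantee of \cite{PSE}, extended to varying and data-dependent step sizes. Part (b) refutes even its weak form, with a fixed initialization and the usual sampling rule. The convex losses cannot be dropped from (b), since a class with one member per dimension has zero generalization error whatever its shape. Once they are present, the richness of $\F$ plays no role, and only the geometry of single losses matters. The theorem is deduced from the next two results in Appendix~\ref{app:main}.

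\subsection{Above the threshold: A localized covering construction}\label{sec:above}
\begin{theorem}\label{thm:upper}
Let $\F$ be smooth, $0\le\mu<\lambda\le1$ and $\eps\in(0,1)$. Put $a:=\lambda-\mu$ and $\xi:=a\eps^2/8$. Suppose that, for some $\delta\in(0,\xi]$, the gradient $(\xi,\delta)$-stars of $\F_\mu$ have size at most $S$, and let $k:=\lfloor27/\delta^2\rfloor$. In every problem over $\F$, with probability at least $1-\zeta$,
\[
|F(\theta^{(t)})-\hat F(\theta^{(t)})|\le6\eps+\frac{2k}n+\sqrt{\frac{2k\log\big(n(2S+2+1/\xi)\big)+2\log(2/\zeta)}n}
\]
for all initializations, all index sequences, all step sizes in $[0,a/4]$, and all $t$ with $\sum_{s\le t}\eta_s\ge\frac2a\log\frac1\eps$.
\end{theorem}

As in \cite{PSE}, the proof follows the last stretch of the trajectory with a shadow started at the origin. Here there are no pieces on which the update contracts. Instead, whenever the update would fail to bring the shadow closer to the iterate, Lemma~\ref{lem:star}(ii) supplies a short list of directions, one of which points toward the iterate. A move in that direction costs one label and makes definite progress, as in the analysis of the perceptron \cite{Novikoff}. Rounding the step sizes at random, in the manner of Maurey's empirical method \cite{Pisier}, keeps the number of remaining moves bounded. The details are in Appendix~\ref{app:upper}.

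\subsection{Below the threshold: Overfitting from every initialization}\label{sec:below}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\F$ be smooth, $\lambda\in[0,1]$, $\xi\in(0,1]$, $\kappa:=c\xi$, $A:=\kappa^{-22}$ and $n\ge\kappa^{-9}$. If a member of $\F_\lambda$ has a gradient $(\xi,\kappa^{23})$-star of size at least $2^n\kappa^{-44}$, then some problem over $\F[A]$ has the property stated in Theorem~\ref{thm:main}(b).
\end{theorem}

\textbf{Remark.} In both Theorems~\ref{thm:upper} and~\ref{thm:lower}, the relevant sample size is the logarithm of the size of the largest star, up to polynomial factors and changes in the scale parameters.

Among $2^{n+2}$ tips of a star, one is likely to be overfitted by random convex losses of the kind used in \cite{SSSS,Feldman}. The difficulty is to reach that tip, because we know nothing about the non-convex loss away from the tips. We use convex losses to simulate projections. A long product of projections turns one ray into the next at a small cost in length, a device known from the study of alternating projections \cite{Hundal,KM}. The non-convex loss pushes outward near each tip and restores this length. A final projection onto the convex hull of the tips erases all accumulated error. In this way, a number of losses independent of $n$ steers SGD through exponentially many tips. The proof is in Appendix~\ref{app:lower}.

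\subsection{Learnability: Stars of function values}\label{sec:learn}
Let $N(\eps)$ be the least $n$ for which some randomized learner, given $n$ sampled losses, has expected excess risk at most $\eps$ in every problem over $\F$. In the online setting, a sequence of $n$ losses from $\F$ is fixed in advance. Each is revealed after the learner plays a random point of $\B$. The \emph{regret} is the expected total loss minus that of the best fixed point.

\begin{theorem}\label{thm:learn}
Let $\F$ be a class, not necessarily smooth, with $\F=\F[1]$. The following are equivalent.
\begin{enumerate}[label=(\alph*),noitemsep,leftmargin=20pt]
\item $\F$ is value-tame.
\item $N(\eps)<\infty$ for every $\eps>0$.
\item For every $\eps>0$ there are $\lambda$ and $n$ such that, in every problem over $\F$, any minimizer of $\hat F+\frac\lambda2\|\cdot\|^2$ has expected excess risk at most $\eps$.
\item The minimax regret is $o(n)$, uniformly in the dimension.
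\end{enumerate}
Moreover, let $S(\xi)$ be the supremum of the sizes of value $(\xi,\xi^2/32)$-stars of $\F$. For $\xi\in(0,1]$,
\begin{align}
S(\xi)\le(16/\xi)^{2N(\xi^2/64)+2},\qquad N(2\xi)\lesssim\xi^{-9}\log(2S(\xi)+3).\label{eq:quant}
\end{align}
\end{theorem}

\textbf{Remark.} In general, statistical learnability does not imply online learnability, and the generic learning rule of \cite{SSSS} is far from explicit. For classes containing the convex losses, the two notions agree and $\ell_2$-regularization always suffices. The proof is in Appendix~\ref{app:learn}.

\section{Applications}\label{sec:apps}
We first compute $\lambda^*$ for several models, and then determine the excess risk of piecewise convex losses.

\subsection{Computing the critical weight decay}
\begin{proposition}\label{prop:examples}
Let $\F$ be a smooth class.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item Suppose that for every $\omega>0$ there are $P$ and $G$ with the following property. Each $f\in\F$ admits differentiable, convex, $G$-Lipschitz $h_1,\dots,h_P$ such that $\nabla f(\theta)$ is within $\omega$ of $\conv\{0,\nabla h_1(\theta),\dots,\nabla h_P(\theta)\}$ for all $\theta$. Then $\lambda^*(\F)=0$.
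\item Suppose that $\F$ consists of quadratics. Let $\sigma_k(f)$ be the $k$-th smallest eigenvalue of $\nabla^2f$, with $\sigma_k(f):=0$ for $k>d$. Then $\lambda^*(\F)=\lim_{k\to\infty}\sup_{f\in\F}\max\{0,-\sigma_k(f)\}$.
\item Suppose that $\F$ consists of the functions $\sum_{j\le d}\psi(\theta_j)$, $d\ge1$, for a nonzero smooth $\psi\ge0$ supported in $(3/4,1)$. Then $\lambda^*(\F)>0$, although $\F[1]$ is value-tame.
\end{enumerate}
\end{proposition}

Part (i) contains the smooth losses that can be approximated to any accuracy in the sense of \cite{PSE} with a dimension-free number of pieces. It contains mixture losses $-\log\sum_{p\le P}e^{-h_p}$, for which Theorem~\ref{thm:upper} is logarithmic in $P$. Taking some $h_p$ linear, it also contains sums of a convex loss and a function of boundedly many linear forms. Examples are multi-index models and smooth networks of fixed width and depth, in any input dimension. For all these models, any positive weight decay is enough.

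By part (ii), $\lambda^*$ is a nonlinear analogue of the bottom of the essential spectrum: finitely many directions of negative curvature do not count. Part (iii) shows that $\lambda^*$ cannot be read from pointwise Hessian spectra, since the Hessians there have rank at most one. It also shows that a class can be learnable while SGD with small weight decay overfits on it. The proof is in Appendix~\ref{app:examples}.

\subsection{Excess risk of piecewise convex losses}
Following \cite{PSE}, but without asking for smoothness, we say that a continuous $f$ on $\B$ has \emph{$P$ pieces of modulus $\alpha\ge0$} if there are $1$-Lipschitz, $\alpha$-strongly convex $h_1,\dots,h_P$ with $f(\theta)\in\{h_1(\theta),\dots,h_P(\theta)\}$ for every $\theta$. The pieces and the partition may depend on the data point in any way.

\begin{theorem}\label{thm:rate}
There is an absolute constant $c_0>0$ such that the following holds for all $n,d\ge1$, $P\ge2$ and $0\le\alpha\le c_0$. With $p:=\log(P+1)$, the minimax expected excess risk for losses with $P$ pieces of modulus $\alpha$ in dimension $d$ is, up to absolute constant factors,
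\[
r:=\min\left\{1,\ \Big(\frac pn\Big)^{1/3},\ \sqrt{\frac p{\alpha n}},\ \frac{(d\min\{d,p\})^{1/4}}{\sqrt n}\right\}.
\]
For $\alpha=0$, the minimax regret is of order $nr$. The lower bounds hold even for pieces with $1$-Lipschitz gradients.
\end{theorem}

\textbf{Remark.} A single convex piece needs order $\eps^{-2}$ samples for excess risk $\eps$, and a general Lipschitz loss needs order $d\eps^{-2}$. Two convex pieces need order $\eps^{-2}\min\{\sqrt d,1/\eps\}$. Likewise, a second strongly convex piece turns the classical rate $1/(\alpha n)$ into $1/\sqrt{\alpha n}$ for large $n$ in high dimension.

For the upper bound, label sequences serve as experts, as in \cite{BPS}. The right sequence is seldom much worse than the optimum. Hence it is either better on average or close in mean square; a similar use of one-sided control appears in \cite{CLY}. We exploit this at every scale. The proof is in Appendices~\ref{app:rateupper} and~\ref{app:ratelower}.

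\section{Discussions}
\textbf{Relation to compactness.} In a Hilbert space, the tips of an infinite orthogonal star converge weakly to its center. Value-tameness is thus a uniform version of weak lower semicontinuity. Gradient-tameness is a uniform version of the condition $\liminf\ip{\nabla f(u_j)}{u_j-v}\ge0$ along $u_j\rightharpoonup v$. Adding weight decay to it gives Browder's condition $(S)_+$ \cite{Browder}. These classical conditions yield the existence of minimizers and the compactness of sets of critical points. Their uniform versions turn out to govern learnability and generalization.

\textbf{Limitations.} Theorem~\ref{thm:main} does not decide the case $\lambda=\lambda^*$. Its part (b) concerns guarantees that hold at all late times. The bad times may be extremely rare, and we make no claim about a typical time. The exponents in Section~\ref{sec:main} are not optimized, and for a fixed step size the bound of \cite{PSE} has a better rate where it applies. The learners of Theorem~\ref{thm:rate} use exponentially many experts, so that theorem concerns samples and not computation.

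\appendix
\section{Technical results}
\begin{lemma}[{\cite[Theorem B.1]{PSE}}]\label{lem:compress}
Let the losses be $1$-Lipschitz with values in $[-1,1]$. Let $\Phi$ be a finite set of maps from samples $(z_1,\dots,z_n)$ to $\B$, each depending on a fixed set of at most $k$ coordinates. With probability at least $1-\zeta$, every $\theta\in\B$ within distance $\rho$ of the value of some map in $\Phi$ satisfies
\[
|F(\theta)-\hat F(\theta)|\le2\rho+\frac{2k}n+\sqrt{\frac{2\log(2|\Phi|/\zeta)}n}.
\]
\end{lemma}

\begin{lemma}[\cite{Zinkevich}]\label{lem:ogd}
Let $\phi_{s+1}=\Pi(\phi_s-\eta g_s)$ for arbitrary vectors with $\|g_s\|\le G$. For all $u\in\B$,
\[
\sum_{s=1}^k\ip{g_s}{\phi_s-u}\le\frac{\|\phi_1-u\|^2}{2\eta}+\frac{\eta kG^2}2.
\]
\end{lemma}

The next lemma combines chained exponential weights \cite{CGGG} with a second-order correction \cite{CMS}.
\begin{lemma}\label{lem:agg}
Let $E_0\subseteq\dots\subseteq E_J$ be finite sets of experts with $E_0=\{e_0\}$, and let $\nu_1,\dots,\nu_J>0$ have sum at most $1/32$. Suppose that in each round $t$ the losses $\ell_t(e)$ lie in an interval of length $2$. There is a randomized strategy whose expected total loss, for every choice of $e_j\in E_j$, is at most
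\[
\sum_t\ell_t(e_J)+\sum_{j=1}^J\Big(\frac{\log|E_j|}{\nu_j}+4\nu_j\sum_t\big(\ell_t(e_J)-\ell_t(e_{j-1})\big)^2\Big).
\]
\end{lemma}
\begin{proof}
For a round $t$ and a path $(e_1,\dots,e_J)$, define on the interval of that round
\[
\psi_0(y):=y,\qquad b_j:=\psi_{j-1}(\ell_t(e_{j-1})),\qquad\psi_j(y):=\psi_{j-1}(y)+\nu_j(\psi_{j-1}(y)-b_j)^2.
\]
Both $b_j$ and $\psi_j$ depend on the path only through $e_1,\dots,e_{j-1}$. The Lipschitz constants $L_j$ of $\psi_j$ satisfy $L_j\le L_{j-1}+4\nu_jL_{j-1}^2$, so $L_j\le2$ by induction.

In each round the strategy draws $e_1,\dots,e_J$ successively and plays $e_J$. For a prefix $\pi$ of length $j$, let $M_t(\pi):=\E[\psi_j(\ell_t(e_J))\mid\pi]$ under the distribution of round $t$. Given a prefix $\pi$ of length $j-1$, the next element $e\in E_j$ is drawn with probability proportional to $\exp(-\nu_j\sum_{s<t}M_s(\pi,e))$.

Fix such a prefix and put $Y:=\psi_{j-1}(\ell_t(e_J))-b_j$, so that $|Y|\le4$. Then $M_t(\pi)=b_j+\E[Y\mid\pi]$ and $M_t(\pi,e)=b_j+\E[Y+\nu_jY^2\mid\pi,e]$. Jensen's inequality and the bound $\exp(x-x^2)\le1+x$ for $x\ge-1/2$ give
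\[
\E\big[\exp(-\nu_jM_t(\pi,e))\mid\pi\big]\le\exp(-\nu_jb_j)\big(1-\nu_j\E[Y\mid\pi]\big)\le\exp(-\nu_jM_t(\pi)).
\]
The product over $t$ of the left sides telescopes to $|E_j|^{-1}\sum_e\exp(-\nu_j\sum_tM_t(\pi,e))$. Hence $\sum_tM_t(\pi)\le\sum_tM_t(\pi,e)+\nu_j^{-1}\log|E_j|$ for every $e$. Apply this along the given path. At the empty prefix, $M_t$ is the expected loss of the strategy. At the full path, it is $\psi_J(\ell_t(e_J))\le\ell_t(e_J)+4\sum_j\nu_j(\ell_t(e_J)-\ell_t(e_{j-1}))^2$.
\end{proof}

For a nonempty closed convex $K\subseteq\B$ we write $q_K:=\frac14\dist(\cdot,K)^2$. This function is convex with gradient $\frac12(\theta-\Pi_K\theta)$. It therefore belongs to $\F[1]$ for every $\F$.

\section{Proofs of results in Section~\ref{sec:main}}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
For each $v$ and $z$, fix the set given by Lemma~\ref{lem:star}(ii) for $f_\mu(\,\cdot\,;z)$ and add to it the vector $\nabla f_\mu(v;z)$. Call the resulting ordered list $W(v;z)$. It has at most $2S+1$ vectors, all of norm at most $2$. We allow two kinds of moves from a point $\phi$, each using one sample $z_i$:
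\begin{itemize}[noitemsep]
\item a \emph{correction} $\phi\mapsto\Pi(\phi+\delta w/4)$, with $w\in W(\phi;z_i)$;
\item a \emph{gradient move} $\phi\mapsto\Pi(\phi-h\nabla f_\lambda(\phi;z_i))$, with $h\in(0,1]$ a multiple of $\xi$.
\end{itemize}
A move is specified by $i$ and one of at most $2S+1+1/\xi$ symbols, where a symbol beyond the end of a list does nothing. Let $\Phi$ consist of the sequences of at most $k$ moves from the origin. Then $|\Phi|\le(n(2S+2+1/\xi))^k$. By Lemma~\ref{lem:compress}, it suffices to show that every iterate in the statement is within $3\eps$ of the endpoint of such a sequence.

Fix the sample and the trajectory. Take the shortest final stretch of steps whose step sizes have a sum $\tau\ge\frac2a\log\frac1\eps$. Then $a\tau\le2\log(1/\eps)+1\le\eps^{-2}$. Start a shadow $\phi=0$ at the beginning of the stretch. Consider a step with current iterate $\theta$, sample $z$ and step size $\eta$, and write $x:=\theta-\phi$.

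While some $w\in W(\phi;z)$ has $\ip wx>\delta$, apply the corresponding correction. Each correction lowers $\|x\|^2$ by at least $\delta^2/2-\delta^2/4=\delta^2/4$, so this loop ends. At its end, $\ip{\nabla f_\mu(\theta;z)}x>-\xi$ and $\ip{\nabla f_\mu(\phi;z)}x\le\delta\le\xi$. Thus $D:=\nabla f_\lambda(\theta;z)-\nabla f_\lambda(\phi;z)$ satisfies
\[
\ip Dx\ge a\|x\|^2-2\xi,\qquad\|D\|\le2\|x\|.
\]
Next, round $\eta$ at random to an adjacent multiple $h$ of $\xi$, with $\E h=\eta$. Then $\mathrm{Var}(h)\le\eta\xi$ and $\mathbb P(h\ne0)\le\eta/\xi$. Let $\theta$ take its SGD step, and let $\phi$ make the gradient move of size $h$ if $h\neq0$. The projection is non-expansive, $\|\nabla f_\lambda\|\le2$ and $\eta\le a/4$, so the new difference $x'$ satisfies
\begin{align}
\E\|x'\|^2\le\|x-\eta D\|^2+4\eta\xi\le(1-2\eta a+4\eta^2)\|x\|^2+8\eta\xi\le(1-\eta a)\|x\|^2+\eta a\eps^2.\label{eq:contract}
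\end{align}
Initially $\|x\|\le1$. At the end of the stretch, therefore, $\E\|x\|^2\le e^{-a\tau}+\eps^2\le2\eps^2$.

Summing \eqref{eq:contract} together with the decreases due to corrections bounds the expected number of corrections by $4(1+a\tau\eps^2)/\delta^2\le8/\delta^2$. The expected number of gradient moves is at most $\tau/\xi\le1/(8\xi^2)\le1/\delta^2$. By Markov's inequality, some outcome of the rounding has at most $27/\delta^2$ moves and ends with $\|x\|^2\le6\eps^2$. This proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $f\in\F$ be such that $g:=f_\lambda$ has the given star. The gradient of $g$ is $2$-Lipschitz and has norm at most $2$. Put $\gamma:=\kappa^{11}$, so that $A=\gamma^{-2}$. All inequalities below hold once $c$ is small enough.

\textbf{Step 1: Regularizing the star.} Multiply the center and the tips by $1-\kappa$, keeping their names, and put $y_j:=\nabla g(u_j)$. Then
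\[
\|u_j\|\le1-\kappa,\qquad\ip{y_j}{w_j}\le(1-\kappa)(-\xi+4\kappa)\le-\xi/2,\qquad\|w_j\|\ge\xi/4.
\]
Apply Lemma~\ref{lem:star}(i) with $\delta=\gamma^2/8\ge\kappa^{23}$. For a vector $e$ of norm at most $2$, at most $Q:=64/\gamma^2$ rays have $|\ip e{w_i}|>\gamma$. Discard these rays for $e=v$. Draw an arc from $j$ to $i\ne j$ if $|\ip{y_j}{w_i}|>\gamma$. Out-degrees are at most $Q$, so there is an independent set containing a fraction $1/(2Q+1)$ of the indices. Split it into $\lceil4/\gamma\rceil$ groups according to $\|w_j\|^2$ and keep the largest. We started with at least $2^n\gamma^{-4}$ rays, so $m\ge2^{n+2}$ remain. After relabeling, with $R:=\|w_1\|$, they satisfy for $i\ne j$
\begin{align}
|\ip{w_i}{w_j}|\le\gamma,\qquad\big|\|w_j\|^2-R^2\big|\le\gamma,\qquad|\ip v{w_j}|\le\gamma,\qquad|\ip{y_j}{w_i}|\le\gamma.\label{eq:gram}
\end{align}

\textbf{Step 2: Simulating a projection.} Fix $\eta\in(0,1/A]$ and a polytope $K\subseteq\B$. The map $T(\theta):=\theta-\frac{\eta A}2(\theta-\Pi_K\theta)$ is non-expansive and sends $\B$ into itself. Its iterates are $T^t(\theta)=\Pi_K\theta+(1-\eta A/2)^t(\theta-\Pi_K\theta)$. An SGD step on the loss $Aq_K$ differs from $T$ by at most $\eta\lambda$. After $t=\lceil2\log(4/\gamma)/(\eta A)\rceil$ such steps from any $\theta\in\B$, the distance to $\Pi_K\theta$ is therefore at most
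\[
\gamma/2+\eta t\le\gamma/2+\gamma^2(2\log(4/\gamma)+1)\le\gamma.
\]
We call this block of steps \emph{applying $K$}. Recall that for $x\in K$, we have $\Pi_K\theta=x$ if $\ip{\theta-x}{x'-x}\le0$ for all vertices $x'$ of $K$.

\textbf{Step 3: Turning from one ray to the next.} Let $H:=\lceil\kappa^{-4}\rceil$, $\omega:=\pi/(2H)$ and $\rho:=1-\omega^2$. For $j<m$, $0\le s\le H$ and $b\in\{0,1\}$, define
\[
x_{j,s}:=v+\rho^s\big(\cos(s\omega)w_j+\sin(s\omega)w_{j+1}\big),\qquad K_{b,s}:=\conv\{x_{j,s}:j<m,\ j\equiv b\bmod2\}.
\]
By \eqref{eq:gram}, $\|x_{j,s}\|^2\le\|u_j\|^2+O(\gamma)\le1$. We have $x_{j,0}=u_j$. Since $1-\rho^H\le H\omega^2$, we also have $\|x_{j,H}-u_{j+1}\|=O(\kappa^4)$.

Let $s\ge1$ and $\|\theta-x_{j,s-1}\|\le\gamma$. If $i\ne j$ have the same parity $b$, then $\{i,i+1\}$ and $\{j,j+1\}$ are disjoint, and \eqref{eq:gram} gives
\[
\ip{\theta-x_{j,s}}{x_{i,s}-x_{j,s}}=-R^2\rho^{2s-1}(\cos\omega-\rho)+O(\gamma)\le-\frac{R^2\omega^2}4+O(\gamma)<0.
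\]
Here we used $\cos\omega-\rho\ge\omega^2/2$, $\rho^{2H}\ge1/2$ and $R^2\omega^2\ge\kappa^{10}$. Thus $\Pi_{K_{b,s}}\theta=x_{j,s}$. Consequently, applying $K_{b,1},\dots,K_{b,H}$ in turn takes any point within $\gamma$ of $u_j$ to a point within $O(\kappa^4)$ of $u_{j+1}$.

\textbf{Step 4: Restoring the length.} Start within $O(\kappa^4)$ of a tip $u_j$ and take $\lceil\kappa^2/\eta\rceil$ SGD steps on $f$. Their step sizes sum to some $\sigma\in[\kappa^2,2\kappa^2]$. The iterates stay within $O(\kappa^2)$ of $u_j$, so the projection in \eqref{eq:sgd} is inactive and each gradient of $g$ is within $O(\kappa^2)$ of $y_j$. The endpoint is thus $\theta=u_j-\sigma y_j+O(\kappa^4)$. For $i\ne j$,
\[
\ip{\theta-u_j}{u_i-u_j}=-\sigma\ip{y_j}{w_i}+\sigma\ip{y_j}{w_j}+O(\kappa^4)\le\sigma\gamma-\sigma\xi/2+O(\kappa^4)<0.
\]
Hence applying $K_*:=\conv\{u_1,\dots,u_m\}$ now brings the iterate within $\gamma$ of $u_j$.

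Call $f$, $Aq_{\{u_1\}}$, $Aq_{K_*}$ and the $Aq_{K_{b,s}}$ with $s\ge1$ the \emph{control losses}. There are $2H+3$ of them. Apply $\{u_1\}$ first, and then alternate Steps 3 and 4. This shows that for every $j$, one finite sequence of steps on control losses takes every point of $\B$ to within $\gamma$ of $u_j$.

\textbf{Step 5: The distribution.} With probability $1/2$, the loss is a uniformly chosen control loss. Otherwise it is the \emph{test loss} $Aq_{D_V}$, where $V$ is a uniformly random subset of $[m]$ and $D_V:=\conv(\{v\}\cup\{u_j:j\in V\})$. Consider three events.
\begin{itemize}[noitemsep]
\item Some $j^*$ belongs to all sampled sets $V$. This fails with probability at most $(1-2^{-n})^m\le e^{-4}$.
\item Every control loss is sampled. This fails with probability at most $(2H+3)e^{-n/(4H+6)}\le0.01$.
\item The empirical frequencies of the control losses are within $\xi^2/1000$ of their probabilities in $\ell_1$. The expected $\ell_1$ distance is at most $\sqrt{(2H+3)/n}=O(\kappa^{5/2})$, so this fails with probability at most $0.01$.
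\end{itemize}
All three hold with probability at least $0.9$, and we assume that they do.

If $j\notin V$, then $\ip{x-v}{w_j}\le\gamma$ for all $x\in D_V$, so $\dist(u_j,D_V)\ge\|w_j\|-\gamma/\|w_j\|\ge\xi/5$. The test losses therefore contribute at least $A\xi^2/400$ to $F(u_{j^*})$, and nothing to $\hat F(u_{j^*})$. At every $\theta\in\B$ within $\gamma$ of $u_{j^*}$,
\[
F(\theta)-\hat F(\theta)\ge A\big(\xi^2/400-\xi^2/1000-2\gamma\big)\ge1.
\]
All control losses are in the sample, so a fixed finite word of indices leads from anywhere to such a point. In a sequence of independent uniform indices, this word almost surely occurs infinitely often.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
(a) Choose $\mu\in[0,\lambda)$ such that $\F_\mu$ is gradient-tame. Then $(\F[A])_\mu$ is gradient-tame as well, because the added functions are convex with a common Lipschitz constant. Divide the losses, $\lambda$ and $\mu$ by $L:=\max\{A,\lambda\}$, and multiply the step sizes by $L$. This preserves the trajectories and tameness, and places us in the setting of Theorem~\ref{thm:upper}. The claim follows with $\eta_0=(\lambda-\mu)/(4L^2)$.

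(b) Here $\lambda<1$ and $\F_\lambda$ is not gradient-tame. For some $\xi\in(0,1]$ it therefore has arbitrarily large gradient $(\xi,\delta)$-stars for every $\delta>0$. Theorem~\ref{thm:lower} applies to every $n\ge\kappa^{-9}$.\qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
Clearly (c) implies (b). So does (d): run the online learner on the sample and output its play in a uniformly random round. The expected excess risk is then at most the regret bound divided by $n$.

\textbf{(b)$\Rightarrow$(a).} We prove the first bound in \eqref{eq:quant}. Take a value $(\xi,\xi^2/32)$-star of $f\in\F$ of size $M$. Call $j$ \emph{heavy} for $\theta$ if $\ip{\theta-v}{w_j}>\frac\xi4\|\theta-v\|$. By Lemma~\ref{lem:star}(i), each $\theta$ has at most $Q:=128/\xi^2$ heavy indices.

Under the distribution $\mathbb P_0$, the loss is $f$ with probability $a:=\xi/16$. Otherwise it is $q_{D_V}$, where $D_V:=\conv(\{v\}\cup\{u_i:i\in V\})$ and $V$ contains each index independently with probability $1/(2Q)$. Define $\mathbb P_j$ in the same way, except that $j$ is always in $V$. Then $\mathbb P_j\le2Q\,\mathbb P_0$, and the risk under $\mathbb P_j$ satisfies $F(u_j)\le a(f(v)-\xi)$.

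Suppose that $j$ is not heavy for $\theta$. With probability at least $1/2$ under $\mathbb P_j$, the set $V$ contains no heavy index. In that case $\dist(\theta,D_V)\ge t:=(\|\theta-v\|-\xi/4)_+$. Hence
\[
F(\theta)\ge a\big(f(v)-\xi/4-t\big)+t^2/16\ge af(v)-a\xi/4-4a^2\ge F(u_j)+\xi^2/32.
\]
A learner with expected excess risk at most $\xi^2/64$ must therefore make $j$ heavy for its output with probability at least $1/2$ under $\mathbb P_j^n$. Summing over $j$ and changing the measure to $\mathbb P_0^n$ gives $M/2\le(2Q)^nQ$. Since $2Q=(16/\xi)^2$, this is the claimed bound.

\textbf{(a)$\Rightarrow$(c).} Given $\xi$, choose $\delta$ such that the value $(\xi,\delta)$-stars have size at most $S<\infty$. With $W(v)$ from Lemma~\ref{lem:star}(ii), let $\Lambda(v):=\{0\}\cup\{-2w/\delta:w\in W(v)\}$. This list has at most $2S+1$ vectors of norm at most $G:=4/\delta$. Since $f(v)-f(u)\le2$,
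\begin{align}
f(v)-f(u)\le\xi+\max_{g\in\Lambda(v)}\ip g{v-u}\quad\text{for all }u,v\in\B.\label{eq:approxlist}
\end{align}
Equivalently, $f_\lambda(v)-f_\lambda(u)+\frac\lambda2\|v-u\|^2\le\xi+\max_{g\in\Lambda(v)}\ip{g+\lambda v}{v-u}$.

Take $\lambda=\eps$, $\xi=\eps^3$ and $k=\lceil(G+1)^2/\xi^2\rceil$, and let $u$ minimize $\hat F_\lambda$. Starting from $\phi_1=0$, draw $k$ training samples independently and uniformly. At step $s$, move along the vector $g+\lambda\phi_s$ that attains the last maximum for the drawn sample and $v=\phi_s$, with step size $1/((G+1)\sqrt k)$. By Lemma~\ref{lem:ogd},
\[
\frac1k\sum_{s=1}^k\E\Big[\hat F_\lambda(\phi_s)-\hat F_\lambda(u)+\frac\lambda2\|\phi_s-u\|^2\Big]\le2\xi.
\]
Hence $\|\phi_s-u\|\le2\eps$ for some $s$ and some outcome of the draws. This point is specified by fewer than $k$ indices and list positions. Lemma~\ref{lem:compress} gives $\E|F(u)-\hat F(u)|\le4\eps+o(1)$ as $n\to\infty$, uniformly over problems. Also $\E\hat F(u)\le\min F+\eps/2$. Since $\eps$ is arbitrary, (c) follows.

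\textbf{(a)$\Rightarrow$(d).} With the lists in \eqref{eq:approxlist}, define
\[
\tilde f(u):=\sup_{v\in\B}\Big(f(v)-\xi+\min_{g\in\Lambda(v)}\ip g{u-v}\Big).
\]
Then $f-\xi\le\tilde f\le f$. The function $h(u)$ inside the supremum satisfies $h(v')-h(u)\le\max_{g\in\Lambda(v)}\ip g{v'-u}$ for all $v',u$. For a given $v'$, take a sequence of points $v$ approaching the supremum at $v'$, and a subsequence along which the lists converge. The limit list shows that $\tilde f/G$ satisfies \eqref{eq:list} below with $P=2S+2$ and $\alpha=0$. Appendix~\ref{app:rateupper} uses only \eqref{eq:list}. Its learner, run on the losses $\tilde f/G$, has regret at most
\[
n\xi+O\big(Gn^{2/3}\log^{1/3}(2S+3)\big)
\]
on the original losses. This proves (d). The choice $\delta=\xi^2/32$ gives the second bound in \eqref{eq:quant}.\qed

\section{Proofs of results in Section~\ref{sec:apps}}
\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
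(i) Take $\omega=\xi/4$ and $\delta=\xi^2/(32G^2)$. For each ray of a gradient $(\xi,\delta)$-star there is $i\in[P]$ with $\ip{\nabla h_i(v)}{w_j}\le\ip{\nabla h_i(u_j)}{w_j}\le-\xi/2$. Lemma~\ref{lem:star}(i), applied to the vectors $-\nabla h_i(v)/G$, bounds the size of the star by $4P/\delta$. So $\F$ is gradient-tame.

(ii) Let $\ell$ be the limit. If $\mu>\ell$, then for some $k$ all Hessians in $\F_\mu$ have at most $k$ negative eigenvalues. Each member is the sum of a convex quadratic $h$ and a quadratic in at most $k$ orthonormal coordinates $\ip{e_i}\theta$. Its gradient lies in the convex hull of $0$, $2\nabla h$ and the vectors $\pm2ke_i$, so the argument of (i) applies. If $0\le\mu<\ell$, put $\xi:=(\ell-\mu)/2$. For every $k$, some $f_\mu$ has $k$ orthonormal Hessian eigenvectors $u_j$ with eigenvalues at most $-\xi$. Choose their signs so that $\ip{\nabla f(0)}{u_j}\le0$. They form a gradient $(\xi,\delta)$-star centered at $0$, for every $\delta$.

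(iii) Choose $s$ with $\psi'(s)<0$. For $\mu<-\psi'(s)/s$, the points $se_1,\dots,se_d$ form an orthogonal gradient star of $f_\mu$ centered at $0$, with $\xi$ independent of $d$. Hence $\lambda^*>0$. On $\B$, at most one coordinate exceeds $3/4$. If $f(u)\le f(v)-\xi$, then $v$ has such a coordinate $i$, and $\psi(\ip{e_i}u)\le\psi(\ip{e_i}v)-\xi$. Thus $|\ip{e_i}{u-v}|\ge\xi$, and Lemma~\ref{lem:star}(i) gives value-tameness.\qed

\subsection{Proof of Theorem~\ref{thm:rate}: Upper bound}\label{app:rateupper}
We use only the following property, a form of abstract convexity with respect to min-type functions \cite{Rubinov}. For every $v\in\B$ there are $g_1,\dots,g_P$ of norm at most $1$ such that
\begin{align}
f(v)-f(u)+\frac\alpha2\|u-v\|^2\le\max_{i\in[P]}\ip{g_i}{v-u}\quad\text{for all }u\in\B.\label{eq:list}
\end{align}
To verify it, let $g_i$ be a subgradient of $h_i$ at $v$ of norm at most $1$, and put $b:=\min_i\ip{g_i}{u-v}$. The function
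\[
k_i(s):=h_i(v+s(u-v))-\tfrac\alpha2s^2\|u-v\|^2-bs
\]
is convex on $[0,1]$ with nonnegative right derivative at $0$, hence nondecreasing. The function $k$ built from $f$ in the same way is continuous and equals some $k_i$ at each point. For $s'$ slightly larger than $s$, continuity gives $k(s')=k_i(s')$ for some $i$ with $k_i(s)=k(s)$. Thus $k$ is nondecreasing, and $k(0)\le k(1)$ is \eqref{eq:list}.

Property \eqref{eq:list} implies that $f$ is $1$-Lipschitz. Add $g_0:=0$ to every list. For a comparator $u$, let $\Gamma_f(v):=\max_{0\le i\le P}\ip{g_i}{v-u}\ge(f(v)-f(u))_+$. A step $v\mapsto\Pi(v-\eta g_i)$ has \emph{label} $i$, and it is \emph{guided} if $i$ attains this maximum.

The case $r=1$ is trivial. Since $p>1$, we have $nr\ge1$. Let $J$ be the largest integer with $4^J\le nr$, and put $k_j:=\lceil4^j/p\rceil\le n$ for $0\le j\le J$. In each of the two constructions below, the experts satisfy $\log|E_j|\le3\cdot4^j$, and Lemma~\ref{lem:agg} gives an average regret
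\[
\lesssim\sigma_J+\sum_{j=1}^J\Big(\frac{4^j}{n\nu_j}+\nu_jV_{j-1}\Big)
\]
for explicit numbers $\sigma_j,V_j$. The rates $\nu_j:=\frac1{64}\min\{2^{j-J},2^j/\sqrt{nV_{j-1}}\}$ sum to at most $1/32$. With them, the average regret is
\begin{align}
\lesssim\sigma_J+r+\frac1{\sqrt n}\sum_{j<J}\sqrt{4^jV_j}.\label{eq:chain}
\end{align}

\textbf{The online learner.} This construction ignores $\alpha$. Let $\rho_j:=\min\{1,3e^{-4^j/d}\}$. Fix a $\rho_j$-net of $\B$ with at most $e^{4^j}$ points, equal to $\{0\}$ when $\rho_j=1$. Split the rounds into $k_j$ consecutive nonempty blocks of length at most $2n/k_j$, and mark an independent uniform round in each. An expert of level $j$ is a net point together with $k_j-1$ labels. It starts at the net point and is constant within blocks. After each block but the last, it takes a step of size $\rho_j/\sqrt{k_j}$, using the marked loss and its next label. Let $E_j$ consist of the experts of levels at most $j$. Then $|E_0|=1$ and $|E_j|\le(j+1)e^{2\cdot4^j}\le e^{3\cdot4^j}$.

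Let $u$ be the best fixed point. Let $e_j$ be the level-$j$ expert that starts within $\rho_j$ of $u$ and takes guided steps. Write $D_t^j$ for its loss minus that of $u$ in round $t$, and put $U_j:=\sum_t(D^j_t)_+$ and $N_j:=\sum_t(-D^j_t)_+$. By Lemma~\ref{lem:ogd}, the values of $\Gamma$ along $e_j$ at the marked rounds sum to at most $\rho_j\sqrt{k_j}$. Each mark is independent of the position of $e_j$ during its block. Hence $\E U_j\le n\sigma_j$, where $\sigma_j:=2\rho_j/\sqrt{k_j}$.

Condition on the marks. Let $i$ be the first level with $N_i\ge3U_i$, or $i=J$ if there is none. Apply Lemma~\ref{lem:agg} to the path $e_0,\dots,e_i,e_i,\dots,e_i$. The quadratic terms with $j>i$ vanish. For $j\le i$, the bounds $|D_t^j|\le2$ and $N_{j-1}\le3U_{j-1}$ give
\[
\sum_t(D^i_t-D_t^{j-1})^2\le4(U_i+N_i)+16U_{j-1}.
\]
The regret is thus at most
\[
U_i-N_i+\frac{U_i+N_i}2+\sum_{j=1}^J\Big(\frac{3\cdot4^j}{\nu_j}+64\nu_jU_{j-1}\Big).
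\]
The terms before the sum equal $(3U_i-N_i)/2\le3U_J/2$. Taking expectations yields \eqref{eq:chain} with $V_j=\sigma_j$.

If $r=(p/n)^{1/3}$, use $\sigma_j\le2\sqrt p\,2^{-j}$. Then $\sigma_J\lesssim\sqrt{p/(nr)}=r$, and the last term of \eqref{eq:chain} is $\lesssim(pnr)^{1/4}/\sqrt n=r$. If $r=\sqrt{D/n}$ with $D:=\sqrt{d\min\{d,p\}}$, put $x_j:=4^j/d$ and use
\[
4^j\sigma_j\le6e^{-x_j}\min\{dx_j,\sqrt{pdx_j}\}\le6De^{-x_j}\max\{x_j,\sqrt{x_j}\}.
\]
The $x_j$ form a geometric sequence, so $\sum_j\sqrt{4^j\sigma_j}\lesssim\sqrt D$. Also $\sigma_J\lesssim D/(nr)=r$. In both cases the regret is $O(nr)$, and the play of a uniformly random round has expected excess risk $O(r)$.

\textbf{The case $r=\sqrt{p/(\alpha n)}$.} We use up to $3n$ samples, which affects only the constant. Let $u$ minimize $F$, and put $\Gamma(v):=\E\Gamma_{f(\cdot;Z)}(v)$. The difference $f(v;Z)-f(u;Z)$ has nonnegative mean, so its mean absolute value is at most $2\Gamma(v)$. Together with \eqref{eq:list}, this gives
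\begin{align}
F(v)-F(u)+\frac\alpha2\|v-u\|^2\le\Gamma(v),\qquad\E\big(f(v;Z)-f(u;Z)\big)^2\le2\|v-u\|\Gamma(v).\label{eq:gamma}
\end{align}
Now set $\rho_j:=\min\{2,6\sqrt p\,2^{-j}/\alpha\}$ and $\sigma_j:=3\rho_j/\sqrt{k_j}$. Let $E_0:=\{0\}$, and reserve $k_j$ fresh samples for each level $j\ge1$, at most $2n$ in total. Let $E_j$ consist of the points reached from $E_{j-1}$ by fewer than $k_j$ steps of size $\rho_{j-1}/\sqrt{k_j}$, using these samples in order and arbitrary labels. Then $E_{j-1}\subseteq E_j$ and $|E_j|\le2e^{4^j}|E_{j-1}|$, so $\log|E_j|\le3\cdot4^j$.

Put $\phi_0:=0$. Among the first $k_j$ points of the guided run from $\phi_{j-1}$, including its start, let $\phi_j\in E_j$ minimize $\Gamma$. We claim that
\begin{align}
\E\Gamma(\phi_j)^2\le\sigma_j^2,\qquad\E\|\phi_j-u\|^4\le\rho_j^4.\label{eq:moments}
\end{align}
This is clear for $j=0$, where $\rho_0=2$. For $j\ge1$, condition on the earlier levels. At the $s$-th point of the run, let $X_s$ be the value of $\Gamma_f$ for the $s$-th sample, and let $Y_s$ be the value of $\Gamma$. Then $X_s\ge0$, and $Y_s$ is its conditional mean given the past. By Lemma~\ref{lem:ogd},
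\[
\sum_sX_s\le L:=\frac{\sqrt{k_j}}2\Big(\frac{\|\phi_{j-1}-u\|^2}{\rho_{j-1}}+\rho_{j-1}\Big).
\]
Consequently,
\[
\E\Big(\sum_sY_s\Big)^2\le2\E\sum_sY_s\sum_{s'\ge s}Y_{s'}=2\E\sum_sY_s\sum_{s'\ge s}X_{s'}\le2L^2.
\]
By induction, $\E L^2\le k_j\rho_{j-1}^2\le4k_j\rho_j^2$. Since $k_j\Gamma(\phi_j)\le\sum_sY_s$, the first bound in \eqref{eq:moments} follows. The second is trivial if $\rho_j=2$. Otherwise it follows from \eqref{eq:gamma} and $2\sigma_j/\alpha\le\rho_j^2$.

By \eqref{eq:gamma}, \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\[
\E F(\phi_J)-F(u)\le\sigma_J,\qquad \E\big(f(\phi_j;Z)-f(u;Z)\big)^2\le V_j:=2\rho_j\sigma_j\le4\sigma_j.
\]
Run the strategy of Lemma~\ref{lem:agg} on $n$ further samples, with the points of $E_j$ as experts. Comparing with the path $\phi_0,\dots,\phi_J$ gives \eqref{eq:chain}. With $x_j:=\alpha2^j/\sqrt p$, we have $4^jV_j\le6(p/\alpha)\min\{4x_j,36/x_j\}$. Hence $\sum_j\sqrt{4^jV_j}\lesssim\sqrt{p/\alpha}$. Finally, $\sigma_J\le18p/(\alpha4^J)\lesssim r$. The expected excess risk is $O(r)$.\qed

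\subsection{Proof of Theorem~\ref{thm:rate}: Lower bound}\label{app:ratelower}
A regret bound implies an excess risk bound, so it suffices to treat the excess risk. Fix $m\in[d]$, and let $x_1,\dots,x_{P-1}$ be independent and uniform on the unit sphere of $\mathbb R^m\subseteq\mathbb R^d$. For a unit vector $e\in\mathbb R^m$,
\[
a_m:=\E\max_i\ip{x_i}e_+\ge c_1\min\{1,\sqrt{p/m}\}
\]
with an absolute constant $c_1\in(0,1]$. Indeed, write $x_i=g_i/\|g_i\|$ with standard Gaussian $g_i$. Norms and directions are independent, so
\[
\sqrt p\lesssim\E\max_i\ip{g_i}e_+\le a_m\,\E\max_i\|g_i\|\le a_m(\sqrt m+\sqrt{2p}).
\]
Set $c_0:=c_1/4$ and $q:=a_m/4$, and suppose for now that $\alpha\le q$.

By Hoeffding's inequality and a greedy choice in $\{\pm m^{-1/2}\}^m$, there are $M\ge\max\{2,e^{m/8}\}$ unit vectors $u_j\in\mathbb R^m$ with pairwise inner products at most $1/2$. The caps $C_j:=\{\theta\in\B:\ip{u_j}\theta>7/8\}$ are disjoint, because $\|u_i+u_j\|\le\sqrt3<7/4$. The loss is $\frac\alpha2\|\theta\|^2$ plus
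\[
-\frac12\max_i\ip{x_i}\theta_+\ \text{ with probability }1-q,\qquad\frac14\Big(\|\theta\|^2-\sum_{j\in V}\big(\ip{u_j}\theta-\tfrac78\big)_+^2\Big)\ \text{ with probability }q,
\]
where $V\subseteq[M]$ is random. The first function has $P$ linear pieces. The second is convex on $\B$ with a $\frac12$-Lipschitz gradient, since the caps are disjoint. After adding $\frac\alpha2\|\theta\|^2$, all pieces are $1$-Lipschitz and $\alpha$-strongly convex, and have $1$-Lipschitz gradients.

Under $\mathbb P_0$, each index lies in $V$ independently with probability $1/2$. Under $\mathbb P_j$, the probability for index $j$ is raised to $1/2+b$, where $b:=\min\{1/2,\sqrt{m/(64nq)}\}$. The part of $F$ that does not involve $V$ is at least
\[
-\tfrac12(1-q)a_m\|\theta\|+\big(\tfrac q4+\tfrac\alpha2\big)\|\theta\|^2,
\]
with equality on $\mathbb R^m$. This is nonincreasing in $\|\theta\|\in[0,1]$, because $(1-q)a_m/2\ge3q/2\ge q/2+\alpha$. That part is therefore minimized at every $u_j$. Under $\mathbb P_j$, the remaining part equals $-q(1/2+b)/256$ at $u_j$ and is at least $-q/512$ outside $C_j$. Hence every $\theta\notin C_j$ has excess risk at least $qb/256$.

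The likelihood ratio of $\mathbb P_j^n$ to $\mathbb P_0^n$ has second moment $(1+4qb^2)^n\le e^{m/16}\le\sqrt M$. For any learner $\hat\theta$, two applications of the Cauchy--Schwarz inequality give
\[
\frac1M\sum_j\mathbb P_j^n(\hat\theta\in C_j)\le\frac{M^{1/4}}M\sum_j\sqrt{\mathbb P_0^n(\hat\theta\in C_j)}\le M^{-1/4}\le2^{-1/4}.
\]
The minimax excess risk is thus $\gtrsim qb\gtrsim\min\{a_m,\sqrt{ma_m/n}\}$. Rounding the $x_i$ to a fine net makes the distributions finitely supported and changes all risks by an arbitrarily small amount.

Finally, take $m:=\lfloor\min\{d,\,p/r^2,\,c_0^2p/\alpha^2\}\rfloor\ge1$. Then $a_m\ge c_1\max\{r,\alpha/c_0\}$, so $a_m\gtrsim r$ and $\alpha\le q$, as required. Moreover,
\[
ma_m\gtrsim\min\{m,\sqrt{pm}\}\gtrsim\min\big\{\sqrt{d\min\{d,p\}},\ p/r,\ p/\alpha\big\}\ge nr^2.
\]
The minimax excess risk is therefore $\gtrsim r$.\qed

\end{document}
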